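\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SN}{\operatorname{SN}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Matrix Product Operators of Bond Dimension Three Can Have Exponential Schmidt Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix product operators (MPOs) are used in tomography and simulation as a model for weakly entangled mixed states. We show that their bond dimension does not bound the entanglement needed to prepare them exactly. For a fixed local dimension $d_0$ and every $n$, we construct a full-rank density matrix on $n$ sites with bond dimension at most three and Schmidt number $\Omega(2^{n/6}/n^2)$ across the middle cut. Every exact decomposition of this state into matrix product states, and every exact local purification, therefore has exponential bond dimension. Three is the smallest possible value, since bond dimension two implies separability. For qubits, the same lower bound holds with a larger constant bond dimension. In that case it persists up to trace-norm error $2^{-O(n)}$, though not at constant error. The proof combines a rank analogue of the hypergraph product of codes with a universality theorem: every positive definite MPO is a nearest-neighbour postselection of one with bond dimension three and larger sites.
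\end{abstract}

\section{Introduction}
\subsection{Background}

A density matrix on $n$ sites has exponentially many entries, so scalable tomography needs a structural assumption. For pure states in one dimension, the usual choice is a matrix product state (MPS). Its bond dimension has an exact physical meaning, namely the Schmidt rank across a cut. For mixed states, the usual choice is a matrix product operator (MPO) \cite{VGC,ZV}, and recovery guarantees in this model have been obtained in \cite{Qin,CLZZ}.

The physical constraints are harder to express for an MPO. Cai, Li, Zhang and Zhang \cite{CLZZ} showed that Hermiticity can be imposed on each core tensor without increasing the bond dimension, and left the characterization of positive semidefiniteness open. There are two standard ways to make positivity automatic. One writes the state as $XX^\dagger$ with $X$ an MPO, which is called a local purification. The other, more general, writes it as a mixture of MPSs. The cost of both is bounded below by the \emph{Schmidt number} \cite{TH}, which is the dimension of the entanglement needed to prepare the state exactly when classical communication is free. This leads to a basic question: does a small MPO bond dimension imply a small Schmidt number?

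The answer is positive in several cases. States of bond dimension two are separable across every cut \cite{Car,DDN}. Bakshi, Choi and Pilatowsky-Cameo \cite{BCP} recently proved that Gibbs states of local spin chains, at any fixed nonzero temperature, are exact mixtures of MPSs whose bond dimension is independent of $n$.

The closest negative result is due to De las Cuevas, Schuch, P\'erez-Garc\'ia and Cirac \cite{DSPC}. They found states of bond dimension three whose local purifications have unbounded bond dimension, with a lower bound that grows at most linearly in $n$. Those states are diagonal, so their Schmidt number is one. The same is true of the states obtained from lower bounds on positive semidefinite rank \cite{LRS}. Large Schmidt numbers are known for states with positive partial transpose \cite{HLLM}, and obstructions to mixtures of short-range entangled states are known under translation symmetry \cite{TGZ,LL}, but those results impose no bound on the MPO bond dimension. We know of no earlier family with bounded bond dimension and unbounded Schmidt number, even on two sites.

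\subsection{Main Results}

We answer the question negatively, at the smallest possible bond dimension and with the largest possible order of growth of the logarithm of the Schmidt number.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For a fixed local dimension, there are $n$-site density matrices of bond dimension three whose Schmidt number across the middle cut is $2^{\Omega(n)}$.
\end{theorem}

Thus the worst case jumps from no entanglement at bond dimension two to a volume law at bond dimension three. In the formulation of \cite{CLZZ}, these states have a real coefficient tensor of tensor-train rank three and only $O(n)$ parameters. Hermiticity costs nothing for them, while enforcing positivity exactly by either standard method costs an exponential bond dimension.

The proof has two independent parts. Theorem~\ref{thm:three} reduces any constant bond dimension to three while preserving positivity, and loses only a constant factor in the Schmidt number. Theorem~\ref{thm:qubit} constructs explicit qubit states of constant bond dimension and exponential Schmidt number. As a consequence, we obtain quantum channels that depend on only two expectation values of their input, yet need Kraus operators of rank polynomial in the dimension (Corollary~\ref{cor:channel}).

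All these results concern exact or exponentially accurate decompositions. Remark~\ref{rem:error} explains what happens at constant error.

\subsection{Notation}

Calligraphic letters denote linear maps on matrices, and blackboard letters denote vector spaces. Matrices and tuples of matrices carry the Hilbert--Schmidt inner product, with norm $\|\cdot\|_F$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. Adjoints are marked by $\dagger$, and $c,C,c_0,C_0,\dots$ are positive absolute constants. The construction has a size parameter $m$, and $a\lesssim b$ means $a\le 2^{Cm}b$.

We write $\Delta_k(X)$ for the Frobenius distance from $X$ to the matrices of rank at most $k$. It is unitarily invariant and does not increase on passing to a submatrix. Moreover,
\begin{equation}\label{eq:Delta}
\Delta_{k+l}(X+Y)\le\Delta_k(X)+\Delta_l(Y),
\qquad
\Delta_k(\lambda I_s)\ge|\lambda|\quad\text{if }k<s.
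\end{equation}

\section{Preliminaries}
\subsection{Matrix Product Operators}

Cut $k$ separates sites $1,\dots,k$ from sites $k+1,\dots,n$, and the \emph{middle cut} is $k=\lfloor n/2\rfloor$. The \emph{operator Schmidt rank} of $K$ across a cut is the least $s$ such that
\begin{equation}\label{eq:osd}
K=\sum_{j=1}^s A_j\otimes B_j .
\end{equation}
It is subadditive under sums and submultiplicative under products. An operator is an MPO of bond dimension at most $r$ exactly when this rank is at most $r$ across every cut \cite{Ose}.

In a minimal decomposition, the span of the $A_j$ is the set of all partial traces $\Tr_B[K(I\otimes F)]$. We call it the \emph{left space} of $K$ at the cut, and define the right space likewise. If $K$ is Hermitian, the factors of a minimal decomposition can be chosen Hermitian: expand $K$ in Hermitian bases and factor its real coefficient matrix.

\subsection{Schmidt Number}

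For $K\succeq0$, the Schmidt number $\SN(K)$ across a cut is the least $D$ such that $K=\sum_i\phi_i\phi_i^\dagger$ with every vector $\phi_i$ of Schmidt rank at most $D$. It does not increase under partial traces within one side. We use three further facts.

\textit{Filtering.} If a possibly rectangular operator $F$ has operator Schmidt rank $s$, then
\begin{equation}\label{eq:filter}
\SN(FKF^\dagger)\le s\,\SN(K).
\end{equation}

\textit{Positive representations.} If $K=XX^\dagger$ for a possibly rectangular MPO $X$ of bond dimension $D$, then the columns of $X$ are MPSs of bond dimension at most $D$. Hence $\SN(K)\le D$. The same holds for any mixture of such operators.

\textit{Witnesses} \cite{SBL}. Suppose that $Z$ is Hermitian and $\la\phi,Z\phi\ra\ge0$ for all $\phi$ of Schmidt rank at most $D$. Then $\Tr(ZK)<0$ implies $\SN(K)>D$.

\section{From Constant Bond Dimension to Bond Dimension Three}

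For $q\ge2$, let $\psi_q\in\bb C^q\otimes\bb C^q$ be the unit vector proportional to
\[
\sum_{t=1}^q\sin\Big(\frac{\pi t}{q+1}\Big)|t,t\ra .
\]
We enlarge each site $\bb C^d$ to $\bb C^q\otimes\bb C^d\otimes\bb C^q$. Let $V$ be the isometry from the original chain to the enlarged chain that inserts $\psi_q$ on the two new registers next to each cut, and a fixed unit vector on each of the two end registers.

\begin{theorem}[Universality of bond dimension three]\label{thm:three}
Let $K\succ0$ be an MPO of bond dimension at most $r$, and let $q\ge\max\{2,\sqrt r\}$ be an integer. There is an MPO $K'\succ0$ on the enlarged chain, of bond dimension at most three, such that
\[
K=V^\dagger K'V .
\]
In particular, $\SN(K')\ge\SN(K)/q$ across every cut.
\end{theorem}

The content of the theorem is the positivity of $K'$. The projection onto $\psi_q$ can decode many operator coefficients from a few matrices. We show that the same three matrices can also carry a penalty on the complement of $\psi_q$, and this penalty restores positivity.

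\section{Matrix Product Operators with Exponential Schmidt Number}\label{sec:construction}
\subsection{Two Systems of Linear Equations}

Fix $m\ge1$, and put $M=2^m$ and $N=M^2$. Let $\bb X$ be the space of complex matrices acting on $\bb C^N\otimes\bb C^M$, a register of $3m$ qubits. We regard $X\in\bb X$ as a bipartite vector, with its row index on the left and its column index on the right. Its Schmidt rank is then its matrix rank, and the map $X\mapsto AXB^\dagger$ is the operator $A\otimes\overline B$.

Write $X_{ij}\in\bb C^{M\times M}$, $0\le i,j<N$, for the blocks of $X$. Blocks with an index out of range are zero. Let $\mc E$ keep the block $X_{00}$ and erase the others. Let $J=\sum_{i=0}^{N-2}|i+1\ra\la i|\otimes I_M$, and set $\mc SX=X-\mc EX-JXJ^\dagger$. In terms of blocks,
\begin{equation}\label{eq:S}
(\mc SX)_{ij}=\mathbf 1_{(i,j)\ne(0,0)}X_{ij}-X_{i-1,j-1},\qquad
(\mc S^\dagger X)_{ij}=\mathbf 1_{(i,j)\ne(0,0)}X_{ij}-X_{i+1,j+1}.
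\end{equation}

On $k$ qubits, let $U_1^{(k)}$ and $U_2^{(k)}$ be the Pauli $X$ and $Z$ operators on the first qubit, and let $U_3^{(k)}$ be the cyclic shift of the qubits. For $l=1,2,3$, define
\[
(\mc D_lX)_{ij}=X_{ij}-U_l^{(m)}X_{ij}U_l^{(m)\dagger},\qquad
\mc R_lX=X-U_l^{(3m)}XU_l^{(3m)\dagger},
\]
and let $\mc R=(\mc R_1,\mc R_2,\mc R_3):\bb X\to\bb X^3$. For $\gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)\in\bb X^4$, put
\begin{equation}\label{eq:PQ}
\mc P\gamma=\Big(\mc S\gamma_0+\sum_{l=1}^3\mc D_l^\dagger\gamma_l,\ \mc E\gamma_1,\ \mc E\gamma_2,\ \mc E\gamma_3\Big),
\qquad
\mc Q\gamma=\big(\mc D_l\gamma_0-\mc S^\dagger\gamma_l\big)_{l=1}^3 .
\end{equation}
Finally, let $h=(I,0,0,0)\in\bb X^4$. Lemma~\ref{lem:split} gives the orthogonal decompositions
\begin{equation}\label{eq:split}
\bb X^4=\ran\mc Q^\dagger\oplus\bb Ch\oplus\ran\mc P^\dagger,\qquad
\ker\mc P=\ran\mc Q^\dagger\oplus\bb Ch,\qquad
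\ker\mc Q=\ran\mc P^\dagger\oplus\bb Ch .
\end{equation}
The two kernels therefore overlap only along $h$. Lemma~\ref{lem:distance} shows that in either kernel, a tuple of low-rank matrices has no component along $h$.

The form of \eqref{eq:PQ} is that of the hypergraph product of Tillich and Z\'emor \cite{TZ}, with $h$ as the logical operator. Here rank takes the place of Hamming weight. Their distance argument does not carry over directly, because a partial trace can increase rank. For $\ker\mc P$ we absorb this increase by taking $N$ much larger than $M$. For $\ker\mc Q$ we use a rank version of the energy barrier studied for quantum memories \cite{BT}.

\subsection{The Density Matrix}

Write a vector of $\bb X^{11}$ as $x=(\alpha,\beta,u)$, with $\alpha,\beta\in\bb X^4$ and $u\in\bb X^3$. The label of the eleven components belongs to the left side of the cut. Define Hermitian operators $K_0$ and $K_1$ by
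\begin{equation}\label{eq:forms}
\la x,K_0x\ra=\|\mc P\alpha\|_F^2+\|\mc Q\beta\|_F^2+\|\alpha_0-\beta_0-\mc R^\dagger u\|_F^2,
\qquad
\la x,K_1x\ra=2\operatorname{Re}\la\alpha,\beta\ra .
\end{equation}
We store the label in four qubits and extend $K_0$ and $K_1$ by zero on its five unused values. Our state on $6m+4$ qubits is the normalization of
\begin{equation}\label{eq:K}
K=\Lambda K_0+K_1+\delta I,\qquad \delta=2^{-C_1m},\quad\Lambda=2^{C_2m}.
\end{equation}

Although $K_1$ is indefinite, its restriction to $\ker K_0$ is a positive form of rank one. To describe that form, let
\[
\chi=(h,h,0),\qquad
\bb E_0=\{(\alpha,\beta,u):\ \alpha\in\ran\mc Q^\dagger,\ \beta\in\ran\mc P^\dagger,\ \alpha_0-\beta_0=\mc R^\dagger u\},
\]
and let $\Pi_0$ be the orthogonal projector onto $\bb E_0$. The operator $K$ has weight of order one in the direction $\chi$, and only weight $\delta$ in each direction of $\bb E_0$. The next proposition shows that vectors of low Schmidt rank cannot reproduce this imbalance.

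\begin{proposition}\label{prop:key}
If $\phi\in\bb X^{11}$ has Schmidt rank at most $c_0M/m^2$, then $|\la\chi,\phi\ra|\lesssim\|\Pi_0\phi\|_F$.
\end{proposition}

\subsection{Lower Bounds}

\begin{theorem}[Qubit chains]\label{thm:qubit}
There are absolute constants $r_0,c,C$ with the following property. For every $n\ge2$, there is a full-rank $n$-qubit density matrix $\rho$ of bond dimension at most $r_0$ such that every density matrix $\sigma$ with $\|\sigma-\rho\|_1\le2^{-Cn}$ satisfies
\[
\SN(\sigma)\ge c\,2^{n/6}/n^2
\]
across the middle cut.
\end{theorem}

\begin{theorem}[Bond dimension three]\label{thm:main}
There are absolute constants $d_0$ and $c$ with the following property. For every $n\ge2$, there is a full-rank density matrix $\rho$ on $(\bb C^{d_0})^{\otimes n}$ of bond dimension at most three such that
\[
\SN(\rho)\ge c\,2^{n/6}/n^2
\]
across the middle cut. The same lower bound holds for the bond dimension of every exact local purification of $\rho$, and for the largest bond dimension in every exact decomposition of $\rho$ into MPSs.
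\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:three} to the state of Theorem~\ref{thm:qubit}, with $q=\max\{2,\lceil\sqrt{r_0}\rceil\}$ and $d_0=2q^2$, and normalize.
\end{proof}

Bond dimension three cannot be lowered, because every state of operator Schmidt rank at most two is separable \cite{Car,DDN}. The exponent is optimal up to a constant factor, because the Schmidt number is at most $d_0^{n/2}$.

\begin{corollary}[Two sites and quantum channels]\label{cor:channel}
For infinitely many $d$, there is a state on $\bb C^d\otimes\bb C^d$ with operator Schmidt rank three and Schmidt number $\Omega(d^{1/3}/\log^2d)$. For the same $d$, there is a quantum channel on $\bb C^{d\times d}$ of the form
\[
X\longmapsto\Tr(X)B_0+\Tr(A_1X)B_1+\Tr(A_2X)B_2
\]
such that each of its Kraus representations contains an operator of rank $\Omega(d^{1/3}/\log^2d)$.
\end{corollary}

\begin{proof}
Take $n$ large and even, and apply Lemma~\ref{lem:cut} only at the middle cut of the state in Theorem~\ref{thm:qubit}. By \eqref{eq:filter}, this gives the required state, with full rank and $d=q2^{n/2}$. Conjugating by the inverse square root of its left marginal preserves the operator Schmidt rank and the Schmidt number. The result is the Choi matrix of a channel, and its left space contains $I$. Kraus operators of this channel correspond to the vectors in a decomposition of the Choi matrix, and their ranks are the Schmidt ranks of those vectors.
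\end{proof}

\begin{remark}[Exact versus approximate decompositions]\label{rem:error}
The error in Theorem~\ref{thm:qubit} cannot be made constant for our states. We have $\|K\|=O(\Lambda)$ and $\Tr K\ge\Lambda\dim\bb X$, so $\|2^n\rho\|=O(1)$. Following the polynomial method of \cite{DSPC}, let $p$ approximate the square root uniformly on a fixed interval containing the spectrum of $2^n\rho$. The normalization of $p(2^n\rho)^2$ then achieves any fixed trace-norm error, with Schmidt number bounded independently of $n$.
\end{remark}

\section{Technical Lemmas}

The first lemma is the standard penalty estimate, a form of Finsler's lemma and of the projection lemma in \cite{KKR}.

\begin{lemma}\label{lem:penalty}
Let $G\succeq0$ have all nonzero eigenvalues at least $g>0$. Let $T$ be Hermitian, with $\la x,Tx\ra\ge\delta\|x\|^2$ on $\ker G$ for some $\delta>0$. Then $T+\Lambda G\succ0$ whenever $\Lambda g>\|T\|+\|T\|^2/\delta$.
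\end{lemma}

\begin{proof}
Let $a$ and $b$ be the norms of the components of $x$ in $\ker G$ and in its orthogonal complement. Then
\[
\la x,(T+\Lambda G)x\ra\ge\delta a^2-2\|T\|ab+(\Lambda g-\|T\|)b^2 ,
\]
and the form on the right is positive definite.
\end{proof}

\begin{lemma}[Compression of one cut]\label{lem:cut}
Let $K\succ0$ have operator Schmidt rank $s\le q^2$ across a given cut of a chain, where $q\ge2$. Attach a register $\bb C^q$ to each of the two sites next to the cut. There is $K'\succ0$ on the new chain such that
\begin{enumerate}
\item $\la\psi_q|K'|\psi_q\ra=K$, where the contraction is over the two new registers;
\item $K'$ has operator Schmidt rank at most three across the given cut;
\item the operator Schmidt rank does not increase across any other cut.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{A penalty of rank three.} Write the nilpotent shift on $\bb C^q$ as $J_q=H_1+\mathrm iH_2$, with $H_1,H_2$ Hermitian. Set
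\[
G_1=2\cos\Big(\frac\pi{q+1}\Big)I-J_q\otimes J_q-J_q^\dagger\otimes J_q^\dagger .
\]
The last two terms sum to $-2H_1\otimes H_1+2H_2\otimes H_2$. Hence $G_1=\sum_{l=1}^3a_l\otimes b_l$ with Hermitian $a_l,b_l$.

On the span of the vectors $|t,t+j\ra$ with fixed $j$, the operator $J_q\otimes J_q+J_q^\dagger\otimes J_q^\dagger$ is the adjacency matrix of a path with $q-|j|$ vertices. Its largest eigenvalue is simple and equals $2\cos(\pi/(q-|j|+1))$. For $j=0$, the corresponding eigenvector is $\psi_q$. Thus $G_1\succeq0$ and $\ker G_1=\bb C\psi_q$.

\textit{Encoding the left factors.} Take a minimal Hermitian decomposition \eqref{eq:osd}. The left space contains $\Tr_BK\succ0$, so after a real change of basis we may assume $A_1\succ0$. Put $B_*=\Tr_AK\succ0$, which lies in the right space.

Triples $x=(x_1,x_2,x_3)$ of Hermitian $q\times q$ matrices form a real space of dimension $3q^2$. The equation
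\begin{equation}\label{eq:kill}
\Big(\sum_{l=1}^3x_l\otimes b_l\Big)\psi_q=0
\end{equation}
imposes at most $2q^2$ real conditions. Its solution space therefore has dimension at least $q^2\ge s$. Choose linearly independent solutions $x^{(1)}=(a_1,a_2,a_3),x^{(2)},\dots,x^{(s)}$, and put
\[
G_j=\sum_lx_l^{(j)}\otimes b_l,\qquad G=\sum_{j=1}^sA_j\otimes G_j .
\]
Each $G_j$ is Hermitian and annihilates $\psi_q$. Hence $G$ is supported on $\bb H_A\otimes\psi_q^\perp$, where $\bb H_A$ is the original left Hilbert space. The term $A_1\otimes G_1$ is positive definite on that subspace. We rescale $x^{(2)},\dots,x^{(s)}$ by a sufficiently small positive number, so that $G$ is also positive definite there.

\textit{Decoding.} Since $\psi_q$ has full Schmidt rank, the real bilinear form $(x,y)\mapsto\la\psi_q|\sum_lx_l\otimes y_l|\psi_q\ra$ on Hermitian triples is nondegenerate. Choose Hermitian triples $y^{(1)},\dots,y^{(s)}$ dual to the rescaled $x^{(1)},\dots,x^{(s)}$. Define
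\[
K'=\sum_{l=1}^3\Big(\sum_jA_j\otimes x_l^{(j)}\Big)\otimes\Big(\sum_jy_l^{(j)}\otimes B_j+\Lambda'b_l\otimes B_*\Big)
=T+\Lambda'\,G\otimes B_* ,
\]
where $T$ is Hermitian and independent of $\Lambda'$. Claim 2 is immediate. Duality gives $\la\psi_q|T|\psi_q\ra=K$, which proves claim 1. It also shows that $T$ is positive definite on
\[
\ker(G\otimes B_*)=\bb H_A\otimes\psi_q\otimes\bb H_B .
\]
By Lemma~\ref{lem:penalty}, $K'\succ0$ for large $\Lambda'$.

\textit{Other cuts.} We can write $K'=\sum_{j,j'}A_j\otimes C_{jj'}\otimes B_{j'}$, with $C_{jj'}$ acting on the new registers. Each $A_j$ has the form $\Tr_B[K(I\otimes F)]$. Therefore, at any cut further to the left, the left space of $K'$ is contained in that of $K$. The same argument applies to the right spaces at cuts further to the right.
\end{proof}

We next record a property of the generators $U_l=U_l^{(k)}$. Up to a phase, every Pauli string $W$ on $k$ qubits equals $\prod_{j=1}^k(U_3U_1^{a_j}U_2^{b_j})$ for some bits $a_j,b_j$. By telescoping, $Y-WYW^\dagger$ is a sum of at most $3k$ unitary conjugates of the matrices $Y-U_lYU_l^\dagger$. The average of $WYW^\dagger$ over all Pauli strings is a scalar matrix, so
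\begin{equation}\label{eq:twirl}
\dist(Y,\bb CI)\le3k\max_l\|Y-U_lYU_l^\dagger\|_F .
\end{equation}
The following lemma is a version of \eqref{eq:twirl} modulo low-rank matrices. Exact statements of this kind, for general groups, are studied in \cite{KP}. We need a linear rank bound that is stable under perturbation.

\begin{lemma}[Low-rank commutators]\label{lem:rigid}
Let $Y$ be a matrix on $k$ qubits, let $D\ge1$ be an integer, and put $e=\max_l\Delta_D(Y-U_lYU_l^\dagger)$. With $C_0=2628$, there is $\lambda\in\bb C$ such that
\[
\Delta_{C_0kD}(Y-\lambda I)\le6k\,2^{k/2}e .
\]
\end{lemma}

\begin{proof}
Let $H$ be either $(Y+Y^\dagger)/2$ or $(Y-Y^\dagger)/(2\mathrm i)$, and put $\varrho=6kD$. By telescoping and taking Hermitian parts, for each Pauli string $W$ we have
\[
H-WHW^\dagger=F+F',\qquad \operatorname{rank}F\le\varrho,\qquad\|F'\|_F\le3ke,
\]
with $F$ and $F'$ Hermitian. Put $s=73\varrho$, so that $6s=C_0kD$. It suffices to find a real $\lambda$ with
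\begin{equation}\label{eq:herm}
\Delta_{3s}(H-\lambda I)\le3k\,2^{k/2}e .
\end{equation}
This is trivial if $3s>2^k$. Otherwise, choose $\lambda$ and $t\ge0$ so that the $s$-th largest eigenvalue of $H$ is $\lambda+t$ and the $s$-th smallest is $\lambda-t$. We claim that $t\le3ke$. Removing the $2s$ extreme eigenvalues of $H-\lambda I$ then gives \eqref{eq:herm}.

Suppose that $t>3ke$. For Hermitian $A$, put $f(A)=t(A-\lambda I-\mathrm itI)^{-1}$, so that $\|f(A)\|\le1$. By the resolvent identity, $f(H)-f(H-F)$ has rank at most $\varrho$, and
\[
\|f(H-F)-f(H-F-F')\|_F\le\|F'\|_F/t\le1 .
\]
Hence $\|f(H)-Wf(H)W^\dagger\|_F\le2\sqrt\varrho+1\le3\sqrt\varrho$. Averaging over $W$ gives a scalar $\mu$ such that
\begin{equation}\label{eq:near}
\|f(H)-\mu I\|_F^2\le9\varrho .
\end{equation}

Write the eigenvalues of $H$ as $\lambda+t\tan\theta$ with $|\theta|<\pi/2$. Two such eigenvalues give eigenvalues of $f(H)$ at distance $|\sin(\theta-\theta')|$. Divide the spectrum into the $s$ largest eigenvalues, the $s$ smallest, and the rest. Each group has at least $s$ members, and their angles satisfy $\theta\ge\pi/4$, $\theta\le-\pi/4$ and $|\theta|\le\pi/4$, respectively.

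Pick one angle from each group. The middle one differs from one of the other two by an amount in $[\pi/4,3\pi/4]$. So two of the three corresponding eigenvalues of $f(H)$ are at distance at least $1/\sqrt2$. It follows that one entire group is mapped to distance at least $1/(2\sqrt2)$ from $\mu$. Since $f(H)$ is normal, the left side of \eqref{eq:near} is at least $s/8>9\varrho$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:split}
The orthogonal decompositions \eqref{eq:split} hold. Moreover, for all $\gamma\in\bb X^4$,
\[
\dist(\gamma,\ker\mc P)\lesssim\|\mc P\gamma\|_F,\qquad
\dist(\gamma,\ker\mc Q)\lesssim\|\mc Q\gamma\|_F .
\]
\end{lemma}

\begin{proof}
The map $\mc S$ acts on block indices, while $\mc D_l$ acts inside blocks. Hence $\mc S$ commutes with $\mc D_l$ and $\mc D_l^\dagger$. Also $\mc E\mc S=0$. Since
\[
\mc Q^\dagger w=\Big(\sum_l\mc D_l^\dagger w_l,\,-\mc Sw_1,\,-\mc Sw_2,\,-\mc Sw_3\Big),
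\]
we obtain $\mc P\mc Q^\dagger=0$. Clearly $\mc Ph=0$ and $\mc Qh=0$. Thus $\ran\mc Q^\dagger$, $\bb Ch$ and $\ran\mc P^\dagger$ are pairwise orthogonal.

On expanding the squared norms in \eqref{eq:PQ}, the cross terms cancel:
\begin{equation}\label{eq:hodge}
\|\mc P\gamma\|_F^2+\|\mc Q\gamma\|_F^2
=\|\mc S\gamma_0\|_F^2+\Big\|\sum_{l=1}^3\mc D_l^\dagger\gamma_l\Big\|_F^2
+\sum_{l=1}^3\big(\|\mc D_l\gamma_0\|_F^2+\|\mc S^\dagger\gamma_l\|_F^2+\|\mc E\gamma_l\|_F^2\big).
\end{equation}
Summing \eqref{eq:S} along block diagonals, each of length at most $N$, gives
\[
\|X-I_N\otimes X_{00}\|_F\lesssim\|\mc SX\|_F,\qquad
\|X-\mc EX\|_F\lesssim\|\mc S^\dagger X\|_F .
\]
Apply the first estimate to $\gamma_0$, apply \eqref{eq:twirl} to its block $(\gamma_0)_{00}$, and apply the second estimate to $\gamma_1,\gamma_2,\gamma_3$. Together with \eqref{eq:hodge}, this yields
\begin{equation}\label{eq:gap}
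\dist(\gamma,\bb Ch)\lesssim\|\mc P\gamma\|_F+\|\mc Q\gamma\|_F .
\end{equation}
In particular $\ker\mc P\cap\ker\mc Q=\bb Ch$, which proves \eqref{eq:split}. The two distance bounds follow by applying \eqref{eq:gap} to the components of $\gamma$ in $\ran\mc P^\dagger$ and in $\ran\mc Q^\dagger$.
\end{proof}

\begin{lemma}[Low-rank solutions are almost orthogonal to $h$]\label{lem:distance}
Let $D\ge1$ be an integer with $(2C_0m+1)D<M$. If $\mc P\gamma=0$ or $\mc Q\gamma=0$, then
\[
|\la h,\gamma\ra|=|\Tr\gamma_0|\lesssim e,\qquad\text{where } e=\max_{0\le l\le3}\Delta_D(\gamma_l).
\]
\end{lemma}

\begin{proof}
\textit{The case $\mc P\gamma=0$.} Let $T$ be the $N\times N$ matrix whose entry $T_{ij}$ is the trace of the block $(\gamma_0)_{ij}$. Every block of $\mc D_l^\dagger\gamma_l$ is traceless, so every block of $\mc S\gamma_0$ is traceless. By \eqref{eq:S}, this forces $T=\lambda I_N$ for some $\lambda$.

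On the other hand, $T$ is a sum of $M$ submatrices of $\gamma_0$, so $\Delta_{DM}(T)\le Me$. Since $DM<N$, \eqref{eq:Delta} gives $|\lambda|\le Me$. Therefore $|\Tr\gamma_0|\le NMe$.

\textit{The case $\mc Q\gamma=0$.} Consider the partial sums of the diagonal blocks,
\[
T_j=\sum_{i=0}^{j-1}(\gamma_0)_{ii}\in\bb C^{M\times M},\qquad 0\le j\le N .
\]
For $j\ge1$, sum the first $j$ diagonal blocks of the equation $\mc D_l\gamma_0=\mc S^\dagger\gamma_l$. The right side telescopes, and we get
\[
T_j-U_l^{(m)}T_jU_l^{(m)\dagger}=-(\gamma_l)_{jj}.
\]
By Lemma~\ref{lem:rigid}, there are scalars $\lambda_j$ with $\Delta_{C_0mD}(T_j-\lambda_jI)\lesssim e$. Since $T_0=0$, we may take $\lambda_0=0$. Since $(\gamma_l)_{NN}=0$, the matrix $T_N$ is scalar by \eqref{eq:twirl}, and we may take $T_N=\lambda_NI$.

Consecutive scalars are close. Indeed,
\[
(\lambda_{j+1}-\lambda_j)I=(T_j-\lambda_jI)-(T_{j+1}-\lambda_{j+1}I)+(\gamma_0)_{jj},
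\]
and the right side is within distance $\lesssim e$ of a matrix of rank at most $(2C_0m+1)D<M$. By \eqref{eq:Delta}, $|\lambda_{j+1}-\lambda_j|\lesssim e$. Summing over the $N=2^{2m}$ steps gives $|\Tr\gamma_0|=M|\lambda_N|\lesssim e$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:three}}

Apply Lemma~\ref{lem:cut} to the $n-1$ cuts in turn. By claim 3 of that lemma, an untreated cut keeps operator Schmidt rank at most $r\le q^2$, and a treated cut keeps rank at most three. Positive definiteness is preserved at every step. Tensoring with the identity on the two end registers gives $K'$ with $V^\dagger K'V=K$. Across any cut, $V^\dagger$ has operator Schmidt rank $q$, so \eqref{eq:filter} gives $\SN(K)\le q\,\SN(K')$. \qed

\section*{Proof of Proposition~\ref{prop:key}}

We may assume $\phi\ne0$. Let $D$ be its Schmidt rank, and put $D'=(3C_0m+1)D$. We choose $c_0$ so that $D\le c_0M/m^2$ implies $(2C_0m+1)D'<M$. Write
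\[
e=\|\Pi_0\phi\|_F,\qquad \phi-\Pi_0\phi=(\xi,\zeta,v).
\]
Each of the eleven components of $\phi$ has rank at most $D$. Hence each component of $(\xi,\zeta,v)$ has $\Delta_D\le e$. By \eqref{eq:split}, $\chi$ is orthogonal to $\bb E_0$, so $\la\chi,\phi\ra=\la h,\xi+\zeta\ra$.

\textit{Elimination of $v$.} The space $\bb E_0$ contains $(0,0,u)$ for all $u\in\ker\mc R^\dagger$. Thus $v$ is orthogonal to $\ker\mc R^\dagger$, which means that $v=\mc RY$ for some $Y\in\bb X$. Subtracting a scalar matrix from $Y$ does not change $v$. By Lemma~\ref{lem:rigid} with $k=3m$, we may therefore assume
\[
\Delta_{3C_0mD}(Y)\lesssim e .
\]
Put $\xi'=\xi+(Y,0,0,0)$ and $\zeta'=\zeta-(Y,0,0,0)$. Every component of $\xi'$ and $\zeta'$ has $\Delta_{D'}\lesssim e$.

\textit{Equations for $\xi'$ and $\zeta'$.} Take any $\alpha\in\ran\mc Q^\dagger$ and $\beta\in\ran\mc P^\dagger$. Both are orthogonal to $h$, so $\alpha_0-\beta_0$ is traceless. By \eqref{eq:twirl}, $\ker\mc R=\bb CI$, so $\alpha_0-\beta_0=\mc R^\dagger u$ for some $u$. Then $(\alpha,\beta,u)\in\bb E_0$, and
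\[
0=\la\xi,\alpha\ra+\la\zeta,\beta\ra+\la Y,\mc R^\dagger u\ra=\la\xi',\alpha\ra+\la\zeta',\beta\ra .
\]
Since $\alpha$ and $\beta$ are arbitrary, $\mc Q\xi'=0$ and $\mc P\zeta'=0$. Lemma~\ref{lem:distance}, applied with $D'$ to both tuples, gives
\[
|\la\chi,\phi\ra|=|\la h,\xi'\ra+\la h,\zeta'\ra|\lesssim e .
\]
This proves the proposition. \qed

\section*{Proof of Theorem~\ref{thm:qubit}}

We first treat the operator $K$ in \eqref{eq:K}. The constant $C_1$ is chosen in the third step below, and $C_2$ is then taken large enough for the second step.

\textit{Bond dimension.} Order the qubits as the four label qubits, the $3m$ row qubits, and the $3m$ column qubits, with the block index written in binary. The map $J$ is a binary increment, so it has bond dimension at most two, with the carry bit on the bond. The projector onto block index zero and the Pauli operators have bond dimension one. A cyclic shift of consecutive qubits has bond dimension at most four, since at most one qubit crosses any cut in each direction.

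By \eqref{eq:PQ} and \eqref{eq:forms}, $K$ is a linear combination of a bounded number of operators $F\otimes A\otimes B$. Here $F$ is a matrix unit on the label, and each of $A,B$ is a product of at most two of the operators just listed or their adjoints. Hence $K$ has bond dimension at most an absolute constant $r_0$. The same description gives $\|K_0\|=O(1)$, and clearly $\|K_1\|=1$.

\textit{Positivity.} Let $x=(\alpha,\beta,u)\in\ker K_0$. By \eqref{eq:split},
\[
\alpha=\alpha'+ah,\qquad\beta=\beta'+bh,\qquad\alpha'\in\ran\mc Q^\dagger,\quad\beta'\in\ran\mc P^\dagger .
\]
The matrix $\alpha_0-\beta_0=\mc R^\dagger u$ is traceless, so $a=b$. By orthogonality,
\begin{equation}\label{eq:rankone}
\la x,K_1x\ra=2|a|^2\|h\|_F^2\ge0 .
\end{equation}
The unused labels contribute nothing to this form. Thus $K_1+\delta I$ is at least $\delta$ as a form on all of $\ker K_0$.

We next bound the spectral gap of $K_0$. Let $x=(\alpha,\beta,u)$ be arbitrary, and put $\eta^2=\la x,K_0x\ra$. By Lemma~\ref{lem:split}, there are $\hat\alpha\in\ker\mc P$ and $\hat\beta\in\ker\mc Q$ within distance $\lesssim\eta$ of $\alpha$ and $\beta$. The matrix $w=\hat\alpha_0-\hat\beta_0-\mc R^\dagger u$ then has norm $\lesssim\eta$. By \eqref{eq:twirl}, the nonzero singular values of $\mc R$ are at least $1/(9m)$. So we can write $w=tI+\mc R^\dagger u'$ with $|t|+\|u'\|_F\lesssim\eta$. The vector $(\hat\alpha-th,\hat\beta,u+u')$ lies in $\ker K_0$, and therefore $\dist(x,\ker K_0)\lesssim\eta$.

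It follows that the nonzero eigenvalues of $K_0$ are at least $2^{-O(m)}$. By Lemma~\ref{lem:penalty}, $K\succ0$ once $C_2$ is large enough in terms of $C_1$.

\textit{Schmidt number.} By Proposition~\ref{prop:key}, there is $L=2^{O(m)}$ such that
\[
Z=L^2\Pi_0-\chi\chi^\dagger
\]
has nonnegative expectation in every vector of Schmidt rank at most $c_0M/m^2$. This includes vectors with components on unused labels, because deleting those components changes no expectation of $Z$ and does not increase the Schmidt rank.

Both $\chi$ and $\bb E_0$ lie in $\ker K_0$. In \eqref{eq:rankone}, we have $a=1$ for $\chi$ and $a=0$ on $\bb E_0$. Choose $C_1$ so that $L^2\delta\dim\bb X^{11}\le1$. Then
\[
\Tr(ZK)=L^2\delta\dim\bb E_0-2\|h\|_F^2-\delta\|\chi\|_F^2\le-1 .
\]
Both $\Tr K$ and $\|Z\|$ are at most $2^{O(m)}$. Hence, for a large enough constant $C$, every density matrix $\sigma$ with $\|\sigma-K/\Tr K\|_1\le2^{-Cm}$ satisfies $\Tr(Z\sigma)<0$. Such a state has $\SN(\sigma)>c_0M/m^2$.

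\textit{Arbitrary $n$.} For $n\ge14$, put $m=\lfloor(\lfloor n/2\rfloor-4)/3\rfloor$. Add maximally mixed qubits at the ends of $K/\Tr K$, so that there are $n$ qubits and the cut between rows and columns is the middle cut. This preserves full rank and the bond dimension. Tracing out the added qubits increases neither the trace distance nor the Schmidt number, so the preceding bound applies. Since $M\ge2^{n/6-3}$ and $m\le n$, the theorem follows. For $n<14$, the maximally mixed state suffices after decreasing $c$. \qed

\section{Conclusion and Discussion}

We have shown that an MPO of bond dimension three, on sites of fixed dimension, can have exponential Schmidt number. Together with the separability theorem for bond dimension two, this locates exactly where bounded bond dimension stops implying bounded Schmidt number. It also rules out a counterpart for positivity of the core-wise Hermiticity condition in \cite{CLZZ}, if that counterpart is to be an exact local purification, or a mixture of them, of subexponential bond dimension.

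Three questions remain open. The first is whether bond dimension three already suffices for qubits; our reduction enlarges the sites, and we have not optimized $d_0$. The second is whether operator Schmidt rank three allows Schmidt number linear in $d$, in place of the exponent $1/3$ in Corollary~\ref{cor:channel}. The third, and the most relevant for tomography, is whether a superpolynomial Schmidt number can survive an inverse-polynomial trace-norm error at constant bond dimension and constant local dimension.

\begin{thebibliography}{99}
\bibitem{VGC} F.~Verstraete, J.~J. Garc\'ia-Ripoll, and J.~I. Cirac, ``Matrix product density operators: Simulation of finite-temperature and dissipative systems,'' \emph{Phys. Rev. Lett.}, vol.~93, 207204, 2004.
\bibitem{ZV} M.~Zwolak and G.~Vidal, ``Mixed-state dynamics in one-dimensional quantum lattice systems: A time-dependent superoperator renormalization algorithm,'' \emph{Phys. Rev. Lett.}, vol.~93, 207205, 2004.
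\bibitem{Qin} Z.~Qin, C.~Jameson, Z.~Gong, M.~B. Wakin, and Z.~Zhu, ``Quantum state tomography for matrix product density operators,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{CLZZ} J.-F. Cai, J.~Li, X.~Zhang, and Y.~Zhang, ``Online Riemannian gradient descent for quantum state tomography with matrix product operators,'' arXiv:2605.04533, 2026.
\bibitem{TH} B.~M. Terhal and P.~Horodecki, ``Schmidt number for density matrices,'' \emph{Phys. Rev. A}, vol.~61, 040301, 2000.
\bibitem{Car} D.~Cariello, ``Separability for weakly irreducible matrices,'' \emph{Quantum Inf. Comput.}, vol.~14, 2014.
\bibitem{DDN} G.~De las Cuevas, T.~Drescher, and T.~Netzer, ``Separability for mixed states with operator Schmidt rank two,'' \emph{Quantum}, vol.~3, 203, 2019.
\bibitem{BCP} A.~Bakshi, S.~Choi, and S.~Pilatowsky-Cameo, ``Entanglement in quantum spin chains is strictly finite at any temperature,'' arXiv:2602.13386, 2026.
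\bibitem{DSPC} G.~De las Cuevas, N.~Schuch, D.~P\'erez-Garc\'ia, and J.~I. Cirac, ``Purifications of multipartite states: Limitations and constructive methods,'' \emph{New J. Phys.}, vol.~15, 123021, 2013.
\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{Proc. STOC}, 2015.
\bibitem{HLLM} M.~Huber, L.~Lami, C.~Lancien, and A.~M\"uller-Hermes, ``High-dimensional entanglement in states with positive partial transposition,'' \emph{Phys. Rev. Lett.}, vol.~121, 200503, 2018.
\bibitem{TGZ} R.~Thorngren, L.~Gioia, and C.~Zhang, ``Translation symmetry-enforced long-range entanglement in mixed states,'' arXiv:2605.15200, 2026.
\bibitem{LL} L.~A. Lessa and T.-C. Lu, ``Mixed-state long-range entanglement from dimensional constraints,'' arXiv:2605.15201, 2026.
\bibitem{Ose} I.~V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM J. Sci. Comput.}, vol.~33, pp.~2295--2317, 2011.
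\bibitem{SBL} A.~Sanpera, D.~Bru\ss, and M.~Lewenstein, ``Schmidt-number witnesses and bound entanglement,'' \emph{Phys. Rev. A}, vol.~63, 050301, 2001.
\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~1193--1202, 2014.
\bibitem{BT} S.~Bravyi and B.~Terhal, ``A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes,'' \emph{New J. Phys.}, vol.~11, 043029, 2009.
\bibitem{KKR} J.~Kempe, A.~Kitaev, and O.~Regev, ``The complexity of the local Hamiltonian problem,'' \emph{SIAM J. Comput.}, vol.~35, pp.~1070--1097, 2006.
\bibitem{KP} D.~Kazhdan and A.~Polishchuk, ``Almost invariant subspaces and operators,'' preprint, 2021.
\end{thebibliography}
\end{document}
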